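# On the fluctuations of the singular values of empirical autocovariance matrices of Gaussian white noise: the number of lags as a temperature

Claude

*Autonomous unpublished manuscript*

**Résumé** – Pour $N$ observations d'un bruit blanc gaussien complexe de dimension $M$, la loi limite des valeurs singulières de l'autocovariance empirique entre $L$ instants passés et $L$ instants futurs ne dépend de $L$ qu'à travers $ML/N$. Nous montrons que $L$ gouverne en revanche les fluctuations. Lorsque $ML/N$ et le spectre de la covariance du bruit restent dans un compact de $]0,\infty[$, nous établissons un théorème central limite pour les statistiques linéaires régulières, à toute échelle $\eta\le1$ telle que $M\gg(\eta^{-1}\log N)^q$, où $q$ est une constante absolue. Aux petites échelles et à l'intérieur du spectre, la variance est celle d'un champ libre à une température proportionnelle à $L\eta$.

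**Abstract** – For $N$ samples of an $M$-dimensional complex Gaussian white noise, the limit singular value distribution of the empirical autocovariance between $L$ past and $L$ future observations depends on $L$ only through $ML/N$. We show that $L$ nevertheless governs the fluctuations. Assume that $ML/N$ and the spectrum of the noise covariance stay in a compact subset of $(0,\infty)$. For fixed or growing $L$, we prove a central limit theorem with explicit variance for smooth linear statistics, at every scale $\eta\le 1$ such that $M\gg(\eta^{-1}\log N)^q$, where $q$ is an absolute constant. At small scales in the bulk, the variance has Fourier multiplier $t\coth(t/2\Theta)$, with an explicit temperature $\Theta$ proportional to $L\eta$. The statistics are those of the GUE when $L\eta\to0$. When $L\eta\to\infty$, the variance is that of a Poisson process multiplied by an explicit compressibility of order $1/M$.

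## 1 Introduction

Subspace methods identify a state space model of an $M$-variate time series from the singular value decomposition of $\hat R^{(L)}_{f|p}$, the empirical covariance between $L$ future and $L$ past observations, computed from $N$ samples. The depth $L$ is chosen by the user. To describe these singular values in the absence of signal, Tieplova, Loubaton and Pastur [17] (see [13] for the proofs) considered a Gaussian white noise with covariance $R$, kept $L$ fixed, and let $M$ and $N$ grow proportionally. They obtained a deterministic equivalent of the empirical distribution, and noticed that it is a function of $R$ and $c_N=ML/N$ only. For $R=I$, a thousand sensors with one lag and a hundred sensors with ten lags thus give essentially the same histogram, although the second matrix is built from ten times fewer random variables.

We ask where the parameter $L$ has gone, and find it in the fluctuations. Their variance is a sum of $4L-1$ explicit modes, one for each difference $k$ between two lags. In the bulk of the spectrum, mode $k$ is damped at a rate proportional to $|k|/L$. Summing over these equally spaced rates produces the factor $\coth(t/2\Theta)$ of a free boson field at temperature $\Theta$. In particular, the usual rigidity of random matrix spectra is lost in windows wider than $1/L$, where the variance becomes proportional to the number of singular values. We allow $L$ to be as large as $N$ divided by a power of $\log N$. Our windows must be wider than a small negative power of $M$, which we do not optimize.

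Let us situate these results. For $L=1$ and $R=I$, the limit distribution is due to [12]. Known fluctuation results concern traces of polynomials in finitely many autocovariance matrices [4] and spiked eigenvalues [2]. We know of no earlier formula for the variance of general linear statistics of the singular values of $\hat R^{(L)}_{f|p}$. Mesoscopic central limit theorems are proved in [11] for matrices with a fixed block structure, where the variance is the universal Wigner–Dyson one, and in [7] for correlated matrices.

A variance proportional to the mean is a signature of the Anderson transition. It is predicted for critical power-law band matrices, introduced in [14], and its description by a finite temperature comes from the physics literature [10]. The closest rigorous work is that of Erdős and Knowles [6], who computed the mesoscopic compressibility of a critical band matrix with independent entries. A different crossover from GUE to Poisson statistics is proved in [9] for determinantal processes. For scalar random Toeplitz and Hankel matrices, intermediate statistics were found numerically and heuristically by Bogomolny and Giraud [3].

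Our proof uses linearization and Gaussian calculus as in [8, 13], the idea from [1] that the relevant small parameter is the norm of the covariance of the entries, and Chatterjee's second order Poincaré argument [5]. What makes the present model solvable uniformly in $L$ is that its covariance operator has rank $O(L)$, and that the corresponding two-resolvent equation splits into $4\times4$ blocks.

## 2 Assumptions and notations.

The vectors $y_1,\dots,y_{N+2L-1}$ are independent circular complex Gaussian vectors of $\mathbb C^M$, with zero mean and covariance $R$. The parameters $M$, $L$ and $R$ may depend on $N$. We assume that $M\to\infty$ and that, for fixed positive constants,
$$aI\le R\le bI,\qquad c_-\le c:=\frac{ML}{N}\le c_+ .$$
All statements are for $N$ large enough.

Let $I_p=\{1,\dots,L\}$ and $I_f=\{L+1,\dots,2L\}$. For $u\in\{p,f\}$, let $\Sigma_u$ be the $ML\times N$ matrix with blocks $N^{-1/2}y_{n+j-1}$, $j\in I_u$, $1\le n\le N$. Then $\hat R^{(L)}_{f|p}=\Sigma_f\Sigma_p^*$. If $\hat\sigma_i$ are its singular values, the numbers $\pm\hat\sigma_i$ are the eigenvalues of
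$$H=\begin{pmatrix}0&\Sigma_p\Sigma_f^*\\ \Sigma_f\Sigma_p^*&0\end{pmatrix}.$$
We put $G(z)=(H-z)^{-1}$ and $\mathrm{tr}=\frac1M\mathrm{Tr}$.

We take the following deterministic facts from [13, 17], written in the variable $\delta(z)=czt_N(z^2)$, where $t_N$ is the Stieltjes transform introduced there. There is a holomorphic map $\delta:\mathbb C^+\to\mathbb C^+$ such that
$$\delta=c\,\mathrm{tr}\,RQ,\qquad Q=-\Big(z+\frac{\delta}{1-\delta^2}R\Big)^{-1}.\tag{1}$$
It has a finite limit $\delta(x)$ at every $x>0$. The function $\mathrm{tr}\,Q$ is the Stieltjes transform of a symmetric probability measure $\tilde\nu_N$, whose image under $t\mapsto t^2$ is the measure $\nu_N$ of [17]. The corresponding density of singular values is
$$\varrho_N(x)=\tfrac2\pi\,\mathrm{Im}\,\mathrm{tr}\,Q(x+i0).$$
We set $\delta(\bar z)=\overline{\delta(z)}$. A prime indicates evaluation at a second point $z'$, for instance $\delta'=\delta(z')$.

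We write $F^\circ=F-\mathbb EF$ and $\mathrm{Cov}(F_1,F_2)=\mathbb EF_1^\circ F_2^\circ$. For matrices, $\|\cdot\|$ is the spectral norm, and $\|\cdot\|_F$ is the norm associated with $\langle A,B\rangle=\mathrm{Tr}A^*B$. The points $z,z'$ are non-real and lie in a fixed disc of radius $r_0$. The letter $\kappa$ denotes constants depending only on $a,b,c_\pm,r_0$. The symbol $\mathcal O_z(A)$ denotes a quantity bounded by
$$\kappa\Big[\log N\,\big(1+|\mathrm{Im}z|^{-1}+|\mathrm{Im}z'|^{-1}\big)\Big]^{q_0}A$$
for some absolute constant $q_0$.

Finally, we fix a nonzero real function $\psi\in C_c^\infty(\mathbb R)$ and put $\hat\psi(t)=\int e^{-itu}\psi(u)du$. Let $\tilde\psi\in C_c^\infty(\mathbb C)$ be an extension of $\psi$ with $\bar\partial\tilde\psi(\zeta)=O(|\mathrm{Im}\zeta|^n)$ for every $n$, and let $d\mu_\psi=\pi^{-1}\bar\partial\tilde\psi\,d^2\zeta$. For $|x|\le x_0$ and $0<\eta\le1$, both allowed to depend on $N$, we study
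$$\mathcal N=\mathrm{Tr}\,\psi\Big(\frac{H-x}{\eta}\Big)=\eta\int\mathrm{Tr}\,G(x+\eta\zeta)\,d\mu_\psi(\zeta).\tag{2}$$
The second equality is the Helffer–Sjöstrand formula. The choice $x=0$, $\eta=1$ covers all the statistics $\sum_i\varphi(\hat\sigma_i^2)$ with $\varphi\in C_c^\infty$. Constants $C$ and $O(\cdot)$ may depend on $a,b,c_\pm,x_0$ and $\psi$.

## 3 The main results.

Define
$$d=\delta\delta',\qquad \theta=\frac{c\,\mathrm{tr}\,RQRQ'}{(1-\delta^2)(1-\delta'^2)} .$$
For $0\le s\le1$, let
$$\begin{aligned}D_s(z,z')=1&-(2-s)\theta d+\theta^2\big[(1-s)^2(d^2-1)+s(1-s)(2d^2-\delta^2-\delta'^2)\big]\\&-s(1-s)^2\theta^3d\,(1-\delta^2)(1-\delta'^2).\end{aligned}\tag{3}$$
For $1\le s\le2$, let $D_s=1-(2-s)\theta d$, and put $D_{-s}=D_s$. These functions depend only on $c$ and $R$, and we shall see that they do not vanish. The depth enters through the grid on which $s$ is sampled:
$$\Gamma_N(z,z')=-\sum_{|k|<2L}\partial_z\partial_{z'}\log D_{k/L}(z,z').\tag{4}$$

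**Theorem 1** *There is an absolute constant $q$ with the following property. Put $\epsilon_N=M^{-1}(\eta^{-1}\log N)^q$ and*
$$V_N=\eta^2\iint\Gamma_N(x+\eta\zeta,x+\eta\zeta')\,d\mu_\psi(\zeta)\,d\mu_\psi(\zeta').$$
*Under the assumptions of Section 2,*
$$\Big|\mathbb E\mathcal N-2ML\int\psi\Big(\frac{t-x}\eta\Big)d\tilde\nu_N(t)\Big|+\big|\mathrm{Var}\,\mathcal N-V_N\big|\le CL\eta\,\epsilon_N,\tag{5}$$
*and, for every real $t$,*
$$\Big|\mathbb Ee^{it\mathcal N^\circ}-e^{-t^2\mathrm{Var}\,\mathcal N/2}\Big|\le Ct^2\sqrt{L\eta}\;\epsilon_N .\tag{6}$$

For $\eta=1$, the ratio $V_N/L$ is bounded. Thus $\mathcal N^\circ/\sqrt L$ is asymptotically Gaussian with variance $V_N/L$ as soon as $M\gg(\log N)^q$, whether $L$ is fixed or not.

As a check on (4), take $R=I$. The coefficient of $(zz')^{-2}$ in the expansion of $-\sum_k\log D_{k/L}$ at infinity is
$$4c^3L+c^2\,\frac{2L^2+1}{3L}.$$
This is also the leading term that Wick's formula gives for $\mathrm{Var}\|\hat R^{(L)}_{f|p}\|_F^2$.

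At small scales, all the dependence on $c$, $R$ and $x$ reduces to one number. With $\delta=\delta(x)$, set
$$r=\frac{2|\mathrm{Re}\,\delta|}{1+|\delta|^2},\qquad \tau_N(x)=x\,\mathrm{Im}\,\delta\ \frac{2-r^2}{r},\qquad \Theta=\frac{L\eta}{\tau_N(x)} .\tag{7}$$

**Theorem 2** *Assume in addition that $x$ lies in the bulk, in the sense that $1/x_0\le x\le x_0$ and $\varrho_N(x)\ge1/x_0$. Then $1/C\le\tau_N(x)\le C$ and $\varrho_N(x)\le C$. There is $\eta_0>0$, independent of $N$, such that for $\eta\le\eta_0$,*
$$\mathrm{Var}\,\mathcal N=\big(1+O(\eta|\log\eta|+\epsilon_N)\big)\,\mathcal V_\Theta,\qquad \mathcal V_\Theta=\frac1{4\pi^2}\int_{\mathbb R}t\coth\Big(\frac t{2\Theta}\Big)|\hat\psi(t)|^2dt .\tag{8}$$
*If $\eta\to0$ and $\epsilon_N\to0$, then $\mathcal N^\circ/\sqrt{\mathcal V_\Theta}$ converges in distribution to a standard Gaussian variable.*

The two extreme regimes follow from the inequalities
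$$\max(|t|,2\Theta)\le t\coth(t/2\Theta)\le|t|+2\Theta.\tag{9}$$

**Corollary 1** *Let $x$ lie in the bulk, and let $\eta\to0$ and $\epsilon_N\to0$.*

*(i) If $L\eta\to0$, then $\mathrm{Var}\,\mathcal N\to\frac1{4\pi^2}\int|t||\hat\psi(t)|^2dt$, as for the GUE.*

*(ii) If $L\eta\to\infty$, then*
$$\mathrm{Var}\,\mathcal N\sim\chi_N(x)\cdot ML\eta\,\varrho_N(x)\int\psi^2,\qquad \chi_N(x)=\frac1{\pi M\,\tau_N(x)\varrho_N(x)}.$$

In (ii), the factor multiplying $\chi_N$ is the variance for a Poisson process with the same intensity, so that $\chi_N$ is a mesoscopic level compressibility. Regime (ii) occurs whenever $L\to\infty$ and $M\gg(\log N)^q$, by letting $\eta\to0$ slowly enough. The crossover $\eta\asymp1/L$ is covered when $L\to\infty$ and $M\gg(L\log N)^q$.

For sharp windows we obtain only a lower bound. Let $n(u)$ count the singular values in $[x+\eta u,x+\eta(u+1)]$, and fix $u_0\in(0,1/2)$. Take $\psi=1_{[0,1]}*\varphi$, where $\varphi$ is a smooth probability density supported in $[-u_0,u_0]$. Then $\mathcal N=\int\varphi(u)n(u)du$. Under the assumptions of the corollary, Jensen's inequality, (8) and (9) give
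$$\sup_{|u|\le u_0}\mathrm{Var}\,n(u)\ge(1-2u_0-o(1))\,\frac{L\eta}{\pi\tau_N(x)} .$$

## 4 Linearization and deterministic estimates.

### 4.1 The scalar equation.

For non-real $\xi$, put
$$h(\xi)=\frac{\xi}{1-\xi^2},\quad\beta(\xi)=\frac{1+|\xi|^2}{|1-\xi^2|^2},\quad \Omega=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad B_\xi=(\Omega+\xi)^{-1}=\frac{\Omega-\xi}{1-\xi^2}.$$
Then $\mathrm{Im}\,h(\xi)=\beta(\xi)\mathrm{Im}\,\xi$, and every row and column of $B_\xi$ has squared norm $\beta(\xi)$. For $\xi$ in the same half-plane as $z$, let
$$Q_\xi=-(z+h(\xi)R)^{-1},\qquad\Phi_z(\xi)=c\,\mathrm{tr}\,RQ_\xi,\qquad\lambda(\xi)=\beta(\xi)\,c\,\mathrm{tr}\,R^2Q_\xi Q_\xi^* .$$
The resolvent identity gives
$$\mathrm{Im}\,\Phi_z(\xi)=\lambda(\xi)\,\mathrm{Im}\,\xi+c\,\mathrm{tr}(RQ_\xi Q_\xi^*)\,\mathrm{Im}\,z,\tag{10}$$
$$\Phi_z(\xi_1)-\Phi_z(\xi_2)=(\xi_1-\xi_2)\,\frac{(1+\xi_1\xi_2)\,c\,\mathrm{tr}\,R^2Q_{\xi_1}Q_{\xi_2}}{(1-\xi_1^2)(1-\xi_2^2)},\tag{11}$$
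$$\big(1-\theta(1+d)\big)(\delta-\delta')=(z-z')\,c\,\mathrm{tr}\,RQQ' .\tag{12}$$
By the Schwarz inequality, the fraction in (11) has modulus at most $\sqrt{\lambda(\xi_1)\lambda(\xi_2)}$.

**Lemma 1** *Let $z\in\mathbb C^+$ and $\gamma_1=c\,\mathrm{tr}\,RQQ^*$. Then $\gamma_1\ge1/\kappa$, $\mathrm{Im}\,\delta\ge\mathrm{Im}z/\kappa$ and $1-\lambda(\delta)\ge\mathrm{Im}z/\kappa$.*

**Proof.** If $|\delta|\le1/2$, then $\|Q^{-1}\|\le r_0+b$. In all cases, (1) and the Schwarz inequality give $\gamma_1\ge|\delta|^2/(cb)$. Hence $\gamma_1\ge\max(1,|\delta|)/\kappa$. By (10), $(1-\lambda(\delta))\,\mathrm{Im}\,\delta=\gamma_1\mathrm{Im}z$. The claims follow because $\lambda(\delta)\ge0$ and $\mathrm{Im}\,\delta\le|\delta|$. ∎

### 4.2 The modes.

Let $\mathbf w_s$ be the $4\times4$ diagonal matrix indexed by $(u,v)\in\{p,f\}^2$, with entries
$$w_{pp}=w_{ff}=(1-|s|)_+,\qquad w_{pf}=(1-|s-1|)_+,\qquad w_{fp}=(1-|s+1|)_+ .$$
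For $s=k/L$, we have $Lw_{uv}=\#\{j\in I_u:\ j+k\in I_v\}$. With $\gamma=c\,\mathrm{tr}\,RQRQ'$, define
$$K_s=\gamma\,\mathbf w_s^{1/2}(B_\delta\otimes B_{\delta'})\mathbf w_s^{1/2}.$$
For $0\le s\le1$, only the indices $pp,ff,pf$ contribute, and
$$\det(I-K_s)=\det\left[I-\theta\begin{pmatrix}1-s&&\\&1-s&\\&&s\end{pmatrix}\begin{pmatrix}d&1&-\delta\\1&d&-\delta'\\-\delta&-\delta'&d\end{pmatrix}\right],$$
which expands to (3). For $1\le s\le2$, only $pf$ contributes. Changing the sign of $s$ exchanges $\delta$ and $\delta'$ in these expressions. Therefore $D_s=\det(I-K_s)$ for all $|s|\le2$.

**Lemma 2** *For non-real $\xi,\xi'$,*
$$\|\mathbf w_s^{1/2}(B_\xi\otimes B_{\xi'})\mathbf w_s^{1/2}\|^2\le\beta(\xi)\beta(\xi'),$$
*and the inequality is strict if $0<|s|<1$. Consequently $\|K_s\|\le1-|\mathrm{Im}z|/\kappa$.*

**Proof.** Factor the matrix as $[\mathbf w_s^{1/2}(B_\xi\otimes I)]\,[(I\otimes B_{\xi'})\mathbf w_s^{1/2}]$. The second factor is the direct sum over $u$ of the matrices $B_{\xi'}\,\mathrm{diag}(w_{up},w_{uf})^{1/2}$. Their squared Frobenius norms are $\beta(\xi')(w_{up}+w_{uf})\le\beta(\xi')$. The first factor is treated in the same way, using $w_{pv}+w_{fv}\le1$.

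If $0<|s|<1$, one block of the second factor has total weight $1-|s|$. The other has rank two, so its spectral norm is smaller than its Frobenius norm. This gives strictness.

The Schwarz inequality now yields $\|K_s\|^2\le\lambda(\delta)\lambda(\delta')$, each $\lambda$ being taken at its own spectral parameter, and Lemma 1 applies. ∎

In particular $D_s\ne0$, and we take $-\log D_s=\sum_{j\ge1}\mathrm{Tr}K_s^j/j$.

### 4.3 The covariance operator.

Let $\Sigma=\mathrm{diag}(\Sigma_p,\Sigma_f)$, of size $2ML\times2N$, and $\boldsymbol\Omega=\Omega\otimes I_N$, so that $H=\Sigma\boldsymbol\Omega\Sigma^*$. Set
$$\mathbf A=\begin{pmatrix}-z&0\\0&-\boldsymbol\Omega\end{pmatrix},\qquad\mathbf X=\begin{pmatrix}0&\Sigma\\ \Sigma^*&0\end{pmatrix}.$$
Then $\det(\mathbf A+\mathbf X)=\pm\det(H-z)$, and
$$\mathbf G:=(\mathbf A+\mathbf X)^{-1}=\begin{pmatrix}G&G\Sigma\boldsymbol\Omega\\ \boldsymbol\Omega\Sigma^*G&\boldsymbol\Omega\Sigma^*G\Sigma\boldsymbol\Omega-\boldsymbol\Omega\end{pmatrix},\qquad\|\mathbf G\|\le1+\frac{1+\|\mathbf X\|^2}{|\mathrm{Im}z|}.\tag{13}$$

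Write $\mathbf X=\mathbf X(g)=\sum_ig_iX_i$, where $g$ is the standard real Gaussian vector formed by the real and imaginary parts of the vectors $\sqrt2R^{-1/2}y_n$. Each $y_n$ appears at most $2L$ times in $\Sigma$, and $L/N=c/M$. This gives the first of the following bounds, and the second follows by duality:
$$\|\mathbf X(g)\|_F^2\le\frac\kappa M|g|^2,\qquad\sum_i|\mathrm{Tr}\,ZX_i|^2\le\frac\kappa M\|Z\|_F^2 .\tag{14}$$

For $m=(k,u,v)$, with $|k|<2L$ and $u,v\in\{p,f\}$, define
$$U_m=\frac1{\sqrt N}\sum_{j\in I_u,\ j+k\in I_v}e_je_{j+k}^*\otimes R,\qquad \tilde U_m=\frac1{\sqrt N}\,e_ue_v^*\otimes\sum_{1\le n,\,n-k\le N}e_ne_{n-k}^* .$$
We view them as matrices of the size of $\mathbf X$, placed in the upper left and lower right block respectively. They are pairwise orthogonal. Their Frobenius norms are at most $\kappa$, and their spectral norms at most $\kappa N^{-1/2}$.

The blocks $(j,n)$ and $(j',n')$ of the data matrices contain the same sample exactly when $j'-j=n-n'$. Since also $\mathbb Ey_ny_n^T=0$, we obtain
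$$\mathcal S(Z):=\sum_iX_iZX_i=\mathbb E\,\mathbf XZ\mathbf X=\sum_m\Big(\langle U_m,Z\rangle\tilde U_m+\langle\tilde U_m,Z\rangle U_m\Big).\tag{15}$$
We equip operators acting on matrices with the norm induced by $\|\cdot\|_F$, and denote their trace by $\mathbf{Tr}$. By (15), $\|\mathcal S\|\le\kappa$ and $\mathrm{rank}\,\mathcal S\le32L$.

Let $\mathbf Q=\mathrm{diag}(I_{2L}\otimes Q,\,-B_\delta\otimes I_N)$. By Lemma 1, $\|\mathbf Q\|=\mathcal O_z(1)$. Since $U_{(0,u,v)}=0$ for $u\ne v$, formulas (1) and (15) give
$$\mathcal S(\mathbf Q)=\mathrm{diag}\big(h(\delta)I_{2L}\otimes R,\ \delta I_{2N}\big),\qquad\mathbf Q^{-1}=\mathbf A-\mathcal S(\mathbf Q).\tag{16}$$
Let $\mathcal Q$ be the operator $Z\mapsto\mathbf QZ\mathbf Q'$.

**Lemma 3** *We have $\sum_{n\ge0}\|(\mathcal{QS})^n\|=\mathcal O_z(1)$, and*
$$\sum_{n\ge1}\frac1n\mathbf{Tr}(\mathcal{QS})^n=-\sum_{|k|<2L}\log D_{k/L}+\mathcal O_z(L/M).$$

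**Proof.** Let $\mathcal U$ and $\tilde{\mathcal U}$ be the linear maps $e_m\mapsto U_m$ and $e_m\mapsto\tilde U_m$. Their norms are at most $\kappa$, and $\mathcal S=[\mathcal U,\tilde{\mathcal U}][\tilde{\mathcal U},\mathcal U]^*$. Computing scalar products gives
$$\mathcal K:=[\tilde{\mathcal U},\mathcal U]^*\mathcal Q[\mathcal U,\tilde{\mathcal U}]=\bigoplus_{|k|<2L}\begin{pmatrix}0&(1-\frac{|k|}N)B_\delta\otimes B_{\delta'}\\ \gamma\,\mathbf w_{k/L}&0\end{pmatrix}.$$
For $n,j\ge1$, we have
$$(\mathcal{QS})^n=\mathcal Q[\mathcal U,\tilde{\mathcal U}]\mathcal K^{n-1}[\tilde{\mathcal U},\mathcal U]^*,\qquad\|\mathcal K^{2j}\|\le|\gamma|\,\|B_\delta\|\,\|B_{\delta'}\|\sup_s\|K_s\|^{j-1}.$$
The first claim follows from Lemma 2.

Moreover, $\mathbf{Tr}(\mathcal{QS})^n=\mathrm{Tr}\,\mathcal K^n$. This vanishes for odd $n$, and equals $2\sum_k(1-|k|/N)^j\,\mathrm{Tr}K_{k/L}^j$ for $n=2j$. Replacing $(1-|k|/N)^j$ by $1$ changes the series by at most
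$$4\sum_k\frac{|k|}N\sum_{j\ge1}\|K_{k/L}\|^j=\mathcal O_z(L^2/N)=\mathcal O_z(L/M).\qquad∎$$

## 5 Proof of Theorem 1.

We write $\|F\|_\ell=(\mathbb E|F|^\ell)^{1/\ell}$. Besides integration by parts, we use two classical Gaussian tools [15, 16], valid for smooth functions with polynomially bounded derivatives. The first is the Poincaré inequality in the form
$$\|F^\circ\|_\ell\le\kappa\sqrt\ell\,\big\|\,|\nabla F|\,\big\|_\ell,\qquad \ell\ge2 .$$
The second is the covariance identity
$$\mathrm{Cov}(F_1,F_2)=\int_0^1\mathbb E\sum_i\partial_iF_1(g)\,\partial_iF_2(g_\alpha)\,d\alpha,\qquad g_\alpha=\alpha g+\sqrt{1-\alpha^2}\,\tilde g,\tag{17}$$
where $\tilde g$ is an independent copy of $g$.

By [18, Theorem 4.1],
$$\mathbb P(\|\mathbf X\|\ge t)\le4(ML+N)\,e^{-t^2/(2\|\mathcal S(I)\|)},$$
and here $\mathcal S(I)=\mathrm{diag}(I_{2L}\otimes R,\,c\,\mathrm{tr}R\,I_{2N})$ has bounded norm. In view of (13), the $L^\ell$ norm of $\|\mathbf G\|$ is $\mathcal O_z(1)$ for all $\ell\le2\log N$. We use this fact freely, together with Hölder's inequality.

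### 5.1 One resolvent.

**Proposition 1** *We have*
$$\|\mathbb E\mathbf G-\mathbf Q\|+\big\|\,\|\mathcal S(\mathbf G-\mathbf Q)\|\,\big\|_4=\mathcal O_z(1/M),\qquad\mathbb E\,\mathrm{Tr}\,G=2ML\,\mathrm{tr}\,Q+\mathcal O_z(L/M).$$

**Proof.** We may assume $z\in\mathbb C^+$.

*Concentration.* Since $\partial_i\mathbf G=-\mathbf GX_i\mathbf G$, the Poincaré inequality and (14) give, for deterministic $Z$ and $2\le\ell\le\log N$,
$$\|\mathrm{Tr}\,Z\mathbf G^\circ\|_\ell=\mathcal O_z(M^{-1/2}\|Z\|_F).\tag{18}$$
By (15), $\mathcal S(\mathbf G^\circ)$ has at most eight nonzero blocks. Each is a Toeplitz matrix, or the tensor product of a Toeplitz matrix with $R$. Its norm is at most $\kappa\sup_\omega|\langle Z_\omega,\mathbf G^\circ\rangle|$, where
$$Z_\omega=N^{-1/2}\sum_ke^{ik\omega}U_{(k,u,v)}\quad\text{or}\quad Z_\omega=N^{-1/2}\sum_ke^{ik\omega}\tilde U_{(k,u,v)}.$$
In both cases $\|Z_\omega\|_F^2\le\kappa/M$. By Bernstein's inequality, the supremum of a trigonometric polynomial of degree less than $2L$ is at most twice its maximum over $13L$ equidistant points. Applying (18) at these points with $\ell=\log N$, we get
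$$\big\|\,\|\mathcal S(\mathbf G^\circ)\|\,\big\|_4=\mathcal O_z(1/M).\tag{19}$$

*The approximate equation.* Integration by parts in $(\mathbf A+\mathbf X)\mathbf G=I$ gives
$$(\mathbf A-\mathcal S(\mathbb E\mathbf G))\,\mathbb E\mathbf G=I+\Delta,\qquad\Delta=\mathbb E[\mathcal S(\mathbf G^\circ)\mathbf G^\circ].$$
By (19), $\|\Delta\|=\mathcal O_z(1/M)$. By (15), $\mathrm{Tr}\,Z\Delta$ is a sum of at most $32L$ covariances, to each factor of which (18) applies. Thus
$$\mathrm{Tr}\,Z\Delta=\mathcal O_z(\|Z\|L/M).\tag{20}$$

Two symmetries reduce the equation to a scalar one. The map $y_n\mapsto e^{in\omega}y_n$ conjugates $\mathbf X$ by a diagonal unitary matrix commuting with $\mathbf A$. It multiplies $\langle U_m,\mathbf G\rangle$ and $\langle\tilde U_m,\mathbf G\rangle$ by $e^{-ik\omega}$, so their means vanish for $k\neq0$. Time reversal $y_n\mapsto y_{N+2L-n}$ conjugates $\mathbf X$ by a permutation which commutes with $\mathbf A$ and exchanges $p$ and $f$. Hence
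$$\mathcal S(\mathbb E\mathbf G)=\mathrm{diag}(\tilde h\,I_{2L}\otimes R,\ \tilde\delta I_{2N}),\qquad\tilde\delta=\frac{\mathbb E\,\mathrm{Tr}(I_{2L}\otimes R)G}{2N},\quad\tilde h=\frac{\mathbb E\,\mathrm{Tr}\,\mathbf G_{22}}{2N}.$$
By (13), $\mathrm{Im}\,\tilde h\ge0$. Since $\mathrm{Im}\,G\ge\mathrm{Im}z\,(|z|+\|\mathbf X\|^2)^{-2}$, we also have $1/\mathrm{Im}\,\tilde\delta=\mathcal O_z(1)$.

Therefore $\tilde{\mathbf Q}=(\mathbf A-\mathcal S(\mathbb E\mathbf G))^{-1}$ exists, has norm $\mathcal O_z(1)$, and satisfies $\mathbb E\mathbf G=\tilde{\mathbf Q}+\tilde{\mathbf Q}\Delta$. Insert this identity in the definitions of $\tilde h$ and $\tilde\delta$, and use (20). We obtain $\tilde h=h(\tilde\delta)+\mathcal O_z(M^{-2})$, and then
$$\tilde\delta=\Phi_z(\tilde\delta)+\varepsilon,\qquad\varepsilon=\mathcal O_z(M^{-2}).$$

*Stability.* By (10), $\lambda(\tilde\delta)\le1+|\varepsilon|/\mathrm{Im}\,\tilde\delta$. Suppose first that $|\varepsilon|/\mathrm{Im}\,\tilde\delta\le(1-\lambda(\delta))/2$. Then
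$$\sqrt{\lambda(\delta)\lambda(\tilde\delta)}\le1-\tfrac14(1-\lambda(\delta)),$$
so (11) and Lemma 1 give $\tilde\delta-\delta=\mathcal O_z(M^{-2})$. In the opposite case, Lemma 1 gives $1=\mathcal O_z(M^{-2})$, and the same estimate follows from $\tilde\delta-\delta=\mathcal O_z(1)$.

Consequently both $\mathcal S(\mathbb E\mathbf G)-\mathcal S(\mathbf Q)$ and $\tilde{\mathbf Q}-\mathbf Q$ have norm $\mathcal O_z(M^{-2})$. Together with (19), (20) and the bound on $\|\Delta\|$, this proves the proposition. ∎

### 5.2 Two resolvents.

**Proposition 2** *We have $\mathrm{Cov}(\mathrm{Tr}\,G(z),\mathrm{Tr}\,G(z'))=\Gamma_N(z,z')+\mathcal O_z(L/M)$.*

**Proof.** Let $\mathbf G'$ be the matrix (13) at the point $z'$, built from $g_\alpha$, and define $\Psi_\alpha(Z)=\mathbb E\,\mathbf GZ\mathbf G'$. The function $F(z)=\mathrm{Tr}\log(H-z)$ satisfies $\partial_iF=\mathrm{Tr}\,\mathbf GX_i$. The operator $Z\mapsto AZB$ has trace $\mathrm{Tr}A\,\mathrm{Tr}B$. Hence (17) reads
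$$\mathrm{Cov}(F(z),F(z'))=\int_0^1\mathbf{Tr}(\Psi_\alpha\mathcal S)\,d\alpha .\tag{21}$$

Fix $Z$ with $\|Z\|_F=1$, and put $Y=\mathbf GZ\mathbf G'$. By (16), $\mathbf Q^{-1}\mathbf G=I-(\mathbf X+\mathcal S(\mathbf Q))\mathbf G$. Multiplying by $Z\mathbf G'$ and integrating by parts, we get
$$\mathbf Q^{-1}\mathbb EY=\big(Z+\alpha\mathcal S(\mathbb EY)\big)\mathbb E\mathbf G'+\mathbb E[\mathcal S(\mathbf G-\mathbf Q)Y]+\alpha\,\mathbb E[\mathcal S(Y^\circ)\mathbf G'].$$
By Proposition 1, the second term has Frobenius norm $\mathcal O_z(1/M)$, and $\mathbb E\mathbf G'$ can be replaced by $\mathbf Q'$ in the first term at the same cost.

For the third term, let $W$ be one of the matrices $U_m^*,\tilde U_m^*$. The Poincaré inequality in $(g,\tilde g)$ and (14) give
$$\mathbb E|\mathrm{Tr}\,WY^\circ|^2\le\frac\kappa M\,\mathbb E\big(\|YW\mathbf G\|_F^2+\|\mathbf G'WY\|_F^2\big)=\mathcal O_z\Big(\frac1{MN}\Big),$$
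because $\|W\|^2\le\kappa/N$. Summing over the orthogonal terms of (15), we find $\mathbb E\|\mathcal S(Y^\circ)\|_F^2=\mathcal O_z(M^{-2})$.

We have shown that
$$\|(1-\alpha\mathcal{QS})\Psi_\alpha-\mathcal Q\|=\mathcal O_z(1/M),$$
uniformly in $\alpha$. By Lemma 3, $\Psi_\alpha$ is within $\mathcal O_z(1/M)$ of $\sum_{n\ge0}(\alpha\mathcal{QS})^n\mathcal Q$. As $\mathcal S$ has bounded norm and rank at most $32L$, formula (21) becomes
$$\mathrm{Cov}(F(z),F(z'))=\sum_{n\ge1}\frac1n\mathbf{Tr}(\mathcal{QS})^n+\mathcal O_z(L/M)=-\sum_{|k|<2L}\log D_{k/L}+\mathcal O_z(L/M).$$
Finally, $\partial_zF=-\mathrm{Tr}\,G$. The error is holomorphic, and Cauchy's estimates on discs of radii $|\mathrm{Im}z|/2$ and $|\mathrm{Im}z'|/2$ complete the proof. ∎

Inserting Propositions 1 and 2 into (2) gives (5), because every negative power of $|\mathrm{Im}\,\zeta|$ is integrable with respect to $|\mu_\psi|$.

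### 5.3 Gaussianity.

Let $\Xi_\alpha=\nabla\mathcal N(g)\cdot\nabla\mathcal N(g_\alpha)$ and $\phi(t)=\mathbb Ee^{it\mathcal N^\circ}$. By (17),
$$\mathrm{Var}\,\mathcal N=\int_0^1\mathbb E\,\Xi_\alpha\,d\alpha,\qquad\frac{d\phi}{dt}=-t\int_0^1\mathbb E\big[e^{it\mathcal N^\circ}\Xi_\alpha\big]d\alpha .$$
Solving this differential equation and applying the Poincaré inequality to $\Xi_\alpha$, we get
$$\big|\phi(t)-e^{-t^2\mathrm{Var}\,\mathcal N/2}\big|\le\frac{t^2}2\sup_\alpha\|\Xi_\alpha^\circ\|_2\le\kappa t^2\,\big\|\,|\nabla\mathcal N|\,\big\|_4\,\big\|\,\|\nabla^2\mathcal N\|\,\big\|_4 .$$
Now $\mathrm{Tr}\,G=\mathrm{Tr}\,P\mathbf G$, where $P$ is a projection of rank $2ML$. By (14),
$$|\nabla\mathrm{Tr}\,G|\le\kappa\sqrt L\,\|\mathbf G\|^2,\qquad\|\nabla^2\mathrm{Tr}\,G\|\le\kappa\|\mathbf G\|^3/M .$$
Integrating these bounds as in (2) gives an error at most $Ct^2\eta^2\sqrt L\,\epsilon_N$, provided that the absolute constant $q$ is large enough. This implies (6). ∎

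## 6 Proof of Theorem 2.

It remains to study $\Gamma_N$ near $(x,x)$. All bounds below are uniform in $N$.

*Step 1: boundary values.* Let $z\to x$ in $\mathbb C^+$. Since $\mathrm{Im}\,Q\ge0$, we have $\mathrm{Im}\,\delta\ge ca\,\mathrm{Im}\,\mathrm{tr}\,Q$, and hence $\mathrm{Im}\,\delta(x)\ge1/C$. If $|\delta|$ exceeds a suitable constant, then $|h(\delta)|\le x/(2b)$, and (1) forces $|\delta|\le2cb/x$. Thus $|\delta|\le C$. It follows that $\mathrm{Im}\,h(\delta)\ge1/C$, so $\|Q\|\le C$ and $\varrho_N(x)\le C$.

At $z=x$, identity (10) gives $\lambda(\delta)=1$. Taking real parts in
$$\delta=-x\gamma_1-\overline{h(\delta)}\,c\,\mathrm{tr}R^2QQ^*=-x\gamma_1-\overline{h(\delta)}/\beta(\delta)$$
gives $-2\,\mathrm{Re}\,\delta/(1+|\delta|^2)=x\gamma_1$. By Lemma 1,
$$r=x\gamma_1\in[1/C,1].\tag{22}$$
This proves the bounds on $\tau=\tau_N(x)$. It also shows that $\delta(x)$ stays in a fixed compact subset of $\mathbb C\setminus(\mathbb R\cup i\mathbb R)$. On this set,
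$$|\delta^2\pm1|\le(1-1/C)(1+|\delta|^2).\tag{23}$$
Finally, since $\lambda(\delta)=1$, the boundary values of $\theta$ satisfy
$$\theta=\frac1{1+|\delta|^2}\ \text{ if }\delta'=\bar\delta,\qquad|\theta|\le\frac1{1+|\delta|^2}\ \text{ if }\delta'=\delta.\tag{24}$$

*Step 2: continuation.* The map $(z,\xi)\mapsto\Phi_z(\xi)$ is holomorphic and bounded on a bidisc of fixed radius around $(x,\delta(x))$. By (11), (23) and (24), $|\partial_\xi\Phi|\le1-1/C$ at the centre. The implicit function theorem therefore continues $\delta$, from either half-plane, to a disc of fixed radius around $x$. We obtain four bounded holomorphic continuations $D_s^{\pm\pm}$, the signs indicating the half-planes of $z$ and $z'$.

*Step 3: regular terms.* Regard $D_s$ as a function of the parameters $(\delta,\delta',\theta)$, ranging over the compact set described in Step 1. For $0<s<1$, it does not vanish, by the strict inequality of Lemma 2 and (24). For $1\le s\le2$, it does not vanish because $|\theta d|<1$. For $s=0$,
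$$D_0=\big(1-\theta(d+1)\big)\big(1-\theta(d-1)\big),\tag{25}$$
which does not vanish when $\delta'=\delta$, by (23) and (24).

By compactness, $D_s^{++}$ and $D_s^{--}$ are bounded away from zero near $(x,x)$, uniformly in $s\in[0,2]$. The same holds for $D_s^{+-}$ on $[s_0,2]$, for any fixed $s_0>0$. In all these cases $\partial_z\partial_{z'}\log D_s=O(1)$. In particular, pairs of points in the same half-plane contribute $O(L\eta^2)$ to $V_N$.

*Step 4: singular terms.* For $0\le s\le1$, formulas (3), (12) and (25) give
$$D_s^{+-}=(z-z')P_1(z,z')+sP_2(s,z,z'),\qquad P_1=\frac{(1+\theta-\theta d)\,c\,\mathrm{tr}\,RQQ'}{\delta-\delta'},$$
where $P_1$ and $P_2$ are bounded together with their derivatives. Put
$$C_0=\frac{\gamma_1}{(1+|\delta|^2)\,\mathrm{Im}\,\delta},$$
evaluated at $x$. This number is bounded above and below. At $s=0$, $z=z'=x$, formula (24) gives $P_1=-iC_0$. Using also $|1-\delta^2|^2=(1-r^2)(1+|\delta|^2)^2$ and (22), we find
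$$P_2=\theta|\delta|^2+\theta^2(2-\delta^2-\bar\delta^2)-\theta^3|\delta|^2|1-\delta^2|^2=\frac{2-r^2}{1+|\delta|^2}=C_0\tau .$$

Now let $z=x+\eta\zeta$ and $z'=x+\eta\zeta'$, with $\zeta\in\mathbb C^+$ and $\zeta'\in\mathbb C^-$ in the support of $\mu_\psi$. The number $-i(z-z')$ has positive real part, so
$$|\tau s-i(z-z')|\ge(s+|z-z'|)/C\ge(s+\eta)\,\mathrm{Im}\,\zeta/C .$$
If $s_0$ and $\eta_0$ are small enough, it follows that, for $s\le s_0$,
$$D_s=C_0\big(\tau s-i(z-z')\big)\big(1+O(s+\eta)\big),$$
$$\partial_zD_s=-iC_0+O(s+\eta),\qquad\partial_{z'}D_s=iC_0+O(s+\eta),\qquad\partial_z\partial_{z'}D_s=O(1).$$
Therefore
$$-\partial_z\partial_{z'}\log D_s=\frac1{(\tau s-i(z-z'))^2}+O\Big(\frac1{(s+\eta)(\mathrm{Im}\,\zeta)^2}\Big).\tag{26}$$
By Step 3, (26) also holds for $s_0\le s\le2$.

*Step 5: summation.* Multiply (26) by $\eta^2$, sum over $s=|k|/L$, and integrate. The errors contribute $O(\eta+L\eta^2|\log\eta|)$. Extending the main sum to all $k\in\mathbb Z$ costs $O(L\eta^2)$. The extended sum is
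$$\sum_{k\in\mathbb Z}\frac1{\big(|k|/\Theta-i(\zeta-\zeta')\big)^2}=\int_0^\infty t\,e^{it(\zeta-\zeta')}\sum_{k\in\mathbb Z}e^{-t|k|/\Theta}\,dt=\int_0^\infty t\coth\Big(\frac t{2\Theta}\Big)e^{it(\zeta-\zeta')}dt .$$
Stokes' formula gives
$$\int_{\mathbb C^+}e^{it\zeta}d\mu_\psi(\zeta)=\frac{\hat\psi(-t)}{2\pi i},\qquad\int_{\mathbb C^-}e^{-it\zeta'}d\mu_\psi(\zeta')=-\frac{\hat\psi(t)}{2\pi i}.$$
The region $\mathbb C^-\times\mathbb C^+$ contributes the same amount, since $\Gamma_N$ is symmetric. Thus
$$V_N=\mathcal V_\Theta+O\big((1+L\eta)\,\eta|\log\eta|\big).$$
By (9), $\mathcal V_\Theta\ge(1+L\eta)/C$. Together with (5), this proves (8). Convergence in distribution follows from (6), applied with $t/\sqrt{\mathcal V_\Theta}$ in place of $t$. ∎

## 7 Conclusion

For complex Gaussian white noise and a given ratio $ML/N$, the depth $L$ is absent from the limit singular value distribution of $\hat R^{(L)}_{f|p}$, but it determines the fluctuations through the sum (4). In the bulk, and at small scales satisfying $M\gg(\eta^{-1}\log N)^q$, its effect reduces to the temperature $L\eta/\tau_N(x)$, which takes the variance from its GUE value to an explicit fraction of its Poisson value. We have not treated smaller scales, the edges of the spectrum or non-Gaussian noise, and for sharp counting functions we have proved only a lower bound on the variance.

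## References

[1] A. Bandeira, M. Boedihardjo, R. van Handel, "Matrix concentration inequalities and free probability", Invent. Math., vol. 234, 2023.

[2] D. Bi, X. Han, A. Nie, Y. Yang, "Spiked eigenvalues of high-dimensional sample autocovariance matrices: CLT and applications", arXiv:2201.03181.

[3] E. Bogomolny, O. Giraud, "Statistical properties of structured random matrices", arXiv:2012.14322.

[4] A. Bose, M. Bhattacharjee, "Large Covariance and Autocovariance Matrices", CRC Press, 2018.

[5] S. Chatterjee, "Fluctuations of eigenvalues and second order Poincaré inequalities", Probab. Theory Related Fields, vol. 143, 2009.

[6] L. Erdős, A. Knowles, "The Altshuler–Shklovskii formulas for random band matrices II: the general case", arXiv:1309.5107.

[7] L. Erdős, J. Lee, "Mesoscopic eigenvalue statistics for correlated random matrices", arXiv:2607.05848.

[8] U. Haagerup, S. Thorbjørnsen, "A new application of random matrices: $\mathrm{Ext}(C^*_{red}(F_2))$ is not a group", Ann. of Math., vol. 162, 2005.

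[9] K. Johansson, G. Lambert, "Gaussian and non-Gaussian fluctuations for mesoscopic linear statistics in determinantal processes", arXiv:1504.06455.

[10] V. Kravtsov, A. Tsvelik, "Energy level dynamics in systems with weakly multifractal eigenstates: equivalence to one-dimensional correlated fermions at low temperatures", Phys. Rev. B, vol. 62, 2000.

[11] T. Krüger, Y. Nemish, "Mesoscopic spectral CLT for block correlated random matrices", arXiv:2303.17020.

[12] Z. Li, G. Pan, J. Yao, "On singular value distribution of large-dimensional autocovariance matrices", J. Multivariate Analysis, vol. 137, 2015.

[13] P. Loubaton, D. Tieplova, "On the behaviour of large empirical autocovariance matrices between the past and the future", arXiv:1911.08933.

[14] A. Mirlin, Y. Fyodorov, F.-M. Dittes, J. Quezada, T. Seligman, "Transition from localized to extended eigenstates in the ensemble of power-law random banded matrices", Phys. Rev. E, vol. 54, 1996.

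[15] L. Pastur, M. Shcherbina, "Eigenvalue Distribution of Large Random Matrices", American Mathematical Society, 2011.

[16] G. Pisier, "Probabilistic methods in the geometry of Banach spaces", Lecture Notes in Math., vol. 1206, Springer, 1986.

[17] D. Tieplova, P. Loubaton, L. Pastur, "On the behaviour of the singular values of empirical autocovariance matrices in the high-dimensional case".

[18] J. Tropp, "User-friendly tail bounds for sums of random matrices", Found. Comput. Math., vol. 12, 2012.
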